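# A Nonlinear Policy for Finite-Horizon Robust LQG Control beyond the Small-Gain Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven designs often replace an unknown plant with a ball of impulse responses around an estimate, and then minimize the worst-case Linear Quadratic Gaussian (LQG) cost over that ball. For unstable plants, their guarantees stop at the small-gain radius. Is this a limit of feedback, or only of linear policies? We show that it is the latter. Fix an unstable, stabilizable and detectable nominal model with no eigenvalues on the unit circle. Let the error be any strictly causal time-invariant system of norm at most $\epsilon$ and of arbitrary order. We prove that 1) for every $\epsilon$ and every known horizon $N$, an explicit nonlinear policy has worst-case cost $\mathcal O(N)$, within a constant factor of the optimum for the true plant, and 2) above the small-gain radius, linear policies cannot achieve cost $\mathcal O(N)$, even if they are time-varying. The constant factor is exponential in a power of $\epsilon$. The policy injects an impulse and extracts each coefficient of the error from its echo just before that coefficient is needed.

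## I. Introduction

A controller computed from noisy data must work for every plant that the data fail to exclude. A common approach is to estimate an impulse response, bound its error in operator norm by $\epsilon$, and optimize the worst-case cost.

Furieri, Guo, Martin and Ferrari-Trecate [1] develop this approach for finite-horizon LQG control through a behavioral version of the Input-Output Parametrization (IOP) [2]. Building on [3], [4], they prove a suboptimality of order $\epsilon$ when $\epsilon\|\Phi^\star_{uy}\|_2<1/5$, where $\Phi^\star_{uy}$ is the optimal response from measurement noise to the input. Safety constraints are added in [5], and certainty equivalence has a quadratic rate for small parametric errors [6].

For an unstable plant, some smallness condition may appear unavoidable. There is a finite radius $\epsilon_c$ beyond which no linear time-invariant controller stabilizes the whole ball [7]. The same condition is identified in [8] as the limit of designs that learn only the unstable part of a plant. Classical results also show that nonlinear or time-varying controllers offer no advantage against several kinds of unstructured uncertainty [9]–[11]. Those results concern input-output stability. To our knowledge, they rely on perturbations that vary in time or alter the unstable part of the plant.

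Adaptive control handles large uncertainty under other premises. Universal controllers stabilize each finite-dimensional plant, without a uniform bound on the transient [12]. Nonlinear feedback can stabilize compact families of plants [13], [14]. The black-box guarantees of [15], [16] are exponential in the state dimension. An operator-norm ball, however, contains plants whose order is comparable to the horizon, so that a new unknown parameter enters at every time step.

Our main contribution is to determine the growth in $N$ of the min-max cost of [1] for time-invariant errors of any size. We assume a fixed, unstable, stabilizable and detectable nominal model with no eigenvalues on the unit circle.

- For every $\epsilon\ge1$ and $N$, a nonlinear policy has worst-case cost at most $\exp(c\epsilon^r)N$ (Theorem 1). Here $c$ and $r$ depend only on the nominal model, and $r=1$ if its unstable eigenvalues are simple.
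- For every $\epsilon>\epsilon_c$, the best worst-case cost per step of a time-varying linear policy tends to infinity (Theorem 2).

Three ingredients of the policy are borrowed: geometrically increasing probes [15], a reduction to one input in the manner of Heymann [17], and the subtraction of a stable model as in the Smith predictor [18]. The new ingredients are a feedback law that cancels an unknown echo as it arrives, and a moment estimate that bounds the effect of noise on this law without a logarithmic loss.

Section II states the problem. Section III introduces the nonlinear law, Section IV builds the full policy, and Section V gives the main theorems. Section VI concludes. All proofs are in the Appendix.

### A. Notation

The variable $z$ is the unit delay. Signals and causal time-invariant systems are identified with real formal power series $g=\sum_{t\ge0}g[t]z^t$. We write $|\cdot|$ for the Euclidean and spectral norms, $\|g\|_N^2=\sum_{t<N}|g[t]|^2$, and $\mathrm{Toep}_N(g)$ for the lower-triangular block-Toeplitz matrix of the first $N$ coefficients. The Hardy spaces $H^2$, $H^\infty$ and the norm $\|\cdot\|_\infty$ refer to the unit disc.

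The map $\mathsf P_j$ keeps the first $j$ coefficients, and $\mathsf B_jg=z^{-j}(g-\mathsf P_jg)$. Integrals are over the unit circle with normalized measure. For a random function analytic in the disc, set
$$\|g\|_{q,\rho}=\Big(\mathbb E\int|g(\rho z)|^q\Big)^{1/q}.$$
The Lambert series $W(x)$ is the formal inverse of $\tau\mapsto\tau e^\tau$. It satisfies [19]
$$e^{W(x)}=1+x+\sum_{j\ge2}\frac{(1-j)^{j-1}}{j!}\,x^j, \tag{1}$$
and the $j$-th coefficient in (1) has modulus at most $e^j$.

## II. Problem Statement

The nominal model $(A,B,C,\hat x_0)$ has $m$ inputs and $p$ outputs. Its impulse and free responses are $\widehat G=zC(I-zA)^{-1}B$ and $\hat y_{free}=C(I-zA)^{-1}\hat x_0$. The true plant is
$$y=(\widehat G+\Delta)u+\hat y_{free}+\delta_0+v,\qquad u=\bar u+w, \tag{2}$$
where $v[t]$ and $w[t]$ are independent standard Gaussian vectors. A *policy* $\pi$ chooses the command $\bar u[t]$ as a function of $y[0],\dots,y[t]$. It is *linear* if $\bar u[t]=\sum_{k\le t}K_{t,k}y[k]$.

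The errors belong to the set
$$\mathcal U_N(\epsilon)=\{(\Delta,\delta_0):\ \Delta[0]=0,\ |\mathrm{Toep}_N(\Delta)|\le\epsilon,\ \|\delta_0\|_N\le\epsilon\}.$$
We study
$$V_N(\epsilon)=\inf_\pi\ \sup_{\mathcal U_N(\epsilon)}J^2,\qquad J^2=\mathbb E\big[\|y\|_N^2+\|u\|_N^2\big]. \tag{3}$$
We write $V_N^{lin}(\epsilon)$ for the infimum over linear policies. This is the robust problem of [1, Proposition 3], with the Toeplitz structure of the estimation error retained.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. The matrix $A$ has no eigenvalue on the unit circle and at least one outside it.

Stable models are excluded only because $\bar u=0$ already gives them cost $\mathcal O(N)$.

Let $r$ be the smallest integer for which $(A,BH)$ is stabilizable for some $H\in\mathbb R^{m\times r}$. Fix such an $H$ with $|H|\le1$. By the Hautus test, $r$ is the largest geometric multiplicity of an unstable eigenvalue, so $r\le\min(m,p)$. The letter $c$ denotes positive constants that depend only on the nominal model and may change between occurrences.

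**Remark 1.** By the matrix Carathéodory–Fejér theorem [20], $|\mathrm{Toep}_N(\Delta)|\le\epsilon$ holds if and only if the first $N$ coefficients of $\Delta$ extend to a function with $\|\Delta\|_\infty\le\epsilon$. Later coefficients do not affect (3), so we assume $\|\Delta\|_\infty\le\epsilon$ throughout.

### A. The small-gain radius through the IOP

The IOP [2] describes a linear controller by its four closed-loop responses. In terms of $Q=\Phi_{uy}$, the other three are
$$\Phi_{yy}=I+\widehat GQ,\qquad\Phi_{uu}=I+Q\widehat G,\qquad\Phi_{yu}=\widehat G+\widehat GQ\widehat G. \tag{4}$$
The small-gain radius is defined by
$$\epsilon_c^{-1}=\inf\{\|Q\|_\infty:\ Q\text{ and the responses (4) lie in }H^\infty\}. \tag{5}$$
Under Assumption 1 it is positive and finite [7]. For example, $\epsilon_c=1/3$ when $\widehat G=z/(1-2z)$.

For $\epsilon<\epsilon_c$, the small-gain theorem gives $V_N^{lin}(\epsilon)=\mathcal O(N)$. For $\epsilon>\epsilon_c$, every time-invariant linear controller is destabilized by some admissible error.

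## III. Cancelling an Unknown Echo

We first study an auxiliary loop, to which Section IV reduces the plant. Fix an integer $\ell\ge1$, and set $T=r\ell$ and $L=2T+1$. Consider
$$a=z^LDa+z^\ell d+f, \tag{6}$$
where all signals take values in $\mathbb R^r$. The signal $a$ is observed, $d$ is the control, $f$ is a disturbance, and $D\in H^\infty$ is unknown. Since $\|D\|_\infty$ may be large, the echo $z^LDa$ can destabilize the loop.

To see the idea, let $r=1$, $f=0$ and $\theta=z^LD$. For any amplitude $M>0$, the pair
$$a=Mz^\ell e^{\theta},\qquad d=M(1-\theta)e^\theta$$
solves (6) and is bounded, however large $\theta$ is. This solution has two useful properties.

First, $(1-\theta)e^\theta=1-\theta^2/2-\cdots$ has no linear term. Its coefficient at time $t$ therefore involves only coefficients of $\theta$ that the echo has already revealed. Second, $e^\theta$ has a bounded inverse, so these coefficients can be recovered stably.

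For general $r$, fix a gain $\kappa\ge2$ and use the law
$$\begin{aligned}
\sigma&=a_1-\kappa^{r-1}z^Td_r, &\qquad \psi&=M^{-1}z^{T+1}\mathsf B_L\sigma,\\
d_i&=\kappa a_{i+1}\quad(i<r), & d_r&=\kappa^{1-r}M\big(e^{W(\psi)}-\psi\big).
\end{aligned}\tag{7}$$
This law is causal. Indeed, $\psi[t]=0$ for $t\le T$, and $\psi[t]=\sigma[t+T]/M$ afterwards. By (1), $d_r$ contains only a constant and the powers $\psi^j$ with $j\ge2$. Hence $d_r[t]$ uses $\psi$ only up to time $t-T-1$, and $\sigma$ only up to time $t-1$.

**Definition 1.** A linear map $\mathcal L$ on power series is *$\Theta$-bounded* if it preserves analyticity in the disc and $\|\mathcal Lg\|_{q,\rho}\le\Theta\|g\|_{q,\rho}$ for all $q\ge1$ and $e^{-1/L}\le\rho<1$.

The nonlinear closed loop can be solved exactly.

**Lemma 1 (Closed-loop solution).** *Let $\|D\|_\infty\le(\kappa-1)/2$. There are $F\in H^\infty$ and linear maps $\mathcal L,\mathcal L'$, independent of $f$ and $M$, such that the solution of (6)–(7) is*
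$$(a,d)=MF\,e^{W(\mathcal L'f/M)}+\mathcal Lf.$$
*The series $\mathcal L'f$ is scalar and has zero constant term. With $\Theta_0=L^2\exp(c\kappa^r)$, both maps are $\Theta_0$-bounded and $\|F\|_\infty\le\Theta_0$.*

## IV. A Robust Policy for Noisy Measurements

Fix a finite-dimensional controller $\widehat K$ that internally stabilizes $(A,BH,C)$. Perturbing it if necessary, we may assume that it has no poles on the unit circle. Set
$$\widehat Q=\widehat K(I-\widehat GH\widehat K)^{-1},\qquad S=(I-\widehat K\widehat GH)^{-1}.$$
For $\epsilon\ge1$, the parameters of the policy are
$$\kappa=2+8\epsilon\|\widehat Q\|_\infty,\qquad\ell=\lceil c_1\epsilon^r\rceil,\qquad\beta=\exp(c_2\epsilon^r),\qquad M=\beta^{r+1}\sqrt N.$$
The constants $c_1$ and $c_2$ will be chosen in this order. Constants denoted by $c$ do not depend on them until both are fixed.

By Assumption 1, $S^{-1}$ has a Laurent expansion $\sum_{j\in\mathbb Z}R_jz^j$ on the unit circle with exponentially decaying coefficients. Let $R=z^\ell\sum_{|j|<\ell}R_jz^j$. Then
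$$SR=z^\ell I+E,\qquad R[0]=E[0]=0,\qquad\|R\|_\infty\le c,\qquad\|E\|_\infty\le ce^{-\ell/c}. \tag{8}$$

**Phase 1** lasts $t_0=2rL$ steps, a number independent of $N$. Let $H_i$ be the $i$-th column of $H$. For $i=1,\dots,r$, apply the command $\beta^i\sqrt N\,H_i$ at time $2L(i-1)$, and apply zero at all other times. Then define the $i$-th column of a polynomial matrix $\widehat\Delta$ as
$$\sum_{j=1}^{2L-1}\min\{1,2-j/L\}\ \frac{(y-\widehat G\bar u)[2L(i-1)+j]}{\beta^i\sqrt N}\ z^j.$$

**Phase 2** occupies the rest of the horizon. Reset the clock to zero and apply
$$\bar u=Ha,\qquad a=\widehat K(y-\widehat\Delta a)+Rd, \tag{9}$$
with $d$ given by (7).

Since $\widehat\Delta$ and $R$ are strictly causal, this defines a causal policy. Each command is a polynomial in the available measurements.

### A. Reduction to the auxiliary loop

All plants in (2) share the unstable part of $\widehat G$. To show that the policy does not depend on this exact agreement, we analyze the more general plant
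$$y=(\widehat G+\Delta)(u+w')+\hat y_{free}+\delta_0+v+v',\qquad(v',w')=\Lambda(y,u), \tag{10}$$
where $\Lambda[0]=0$ and $\|\Lambda\|_\infty\le\beta^{-r}$. The perturbation $\Lambda$ can move the unstable poles, and $\Lambda=0$ gives (2).

Let $\zeta=\|(v,w)\|_{t_0}$ be the size of the noise in Phase 1. In the next statement, all signals refer to the clock of Phase 2.

**Proposition 1.** *There is a constant $c'$, depending on $c_1$ but not on $c_2$, for which the following holds when $c_2\ge c'$. The signal $s=(y,a,d)$ satisfies (6)–(7) with a deterministic $D$ such that $\|D\|_\infty\le(\kappa-1)/2$, and*
$$f=\Xi_1\omega,\qquad y=\Xi_2(a,d,\omega),\qquad\omega=\nu+\Gamma s. \tag{11}$$
*The systems $\Xi_1,\Xi_2$ are deterministic, with $H^\infty$ norms at most $c\epsilon$. Moreover, $\Gamma[0]=0$, $\nu$ is analytic in the disc, and*
$$\begin{aligned}
\|\Gamma\|_\infty&\le ce^{-\ell/c}+\exp(c'\epsilon^r)\,\beta^{-1}\big(1+\zeta/\sqrt N\big),\\
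|\nu(z)|&\le2|(v,w)(z)|+|\delta_0(z)|+\exp(c'\epsilon^r)\big(\beta^r\sqrt N+\zeta\big).
\end{aligned}\tag{12}$$

## V. Suboptimality Analysis

Lemma 1 and the first two equations in (11) give, with new deterministic $F,\mathcal L,\mathcal L'$,
$$s=MF\,e^{W(\mathcal L'\omega/M)}+\mathcal L\omega. \tag{13}$$
Here $\|F\|_\infty\le\Theta$ and both maps are $\Theta$-bounded, where $\Theta=L^2\exp(c\epsilon^r)$. Set $\eta=1/(120\,\Theta^2)$.

The series $W$ has a finite radius of convergence. White noise of length $N$ has peaks of order $\sqrt{N\log N}$ on the unit circle, whereas $M$ is only of order $\sqrt N$. For large $N$, a contraction argument in $H^\infty$ is therefore unavailable. We instead expand $s$ in powers of the perturbation and estimate each term on its own circle.

**Lemma 2 (Moment estimate).** *Replace the last equation in (11) by $\omega=\lambda(\nu+\Gamma s)$, and write the solution as $s=\sum_{k\ge0}\lambda^ks_k$. Then $\|s_0\|_\infty\le\Theta M$, and:*

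1. *$s_k[t]=0$ whenever $k>(L+1)(t+1)$.*
2. *If $k\ge1$, $e^{-1/L}\le\rho<1$, $\|\nu\|_{2k,\rho}\le\eta M$ and $\|\Gamma\|_{2k,\rho}\le\eta$, then $\|s_k\|_{2,\rho}\le3\Theta M(2e)^{-k}$.*

On a circle with $1-\rho$ proportional to $k/N$, the noise has variance of order $N/k$. This offsets the factor $\sqrt k$ in its $L^{2k}$ norm and leads to our main result.

**Theorem 1 (Linear cost for every radius).** *Let Assumption 1 hold. There are constants $c,c_1,c_2$, depending only on the nominal model, such that for all $\epsilon\ge1$ and $N\ge1$ the policy of Section IV satisfies*
$$\sup_{\mathcal U_N(\epsilon)}J^2\le\exp(c\epsilon^r)\,N.$$
*Moreover, if the policy is tuned with $N=1$ and run forever, then*
$$\sum_{t\ge0}\big(|y[t]|^2+|u[t]|^2\big)\le\exp(c\epsilon^r)$$
*for every strictly causal $\Delta$ with $\|\Delta\|_\infty\le\epsilon$ and all deterministic disturbances with $\sum_t|(v,w,\delta_0)[t]|\le1$. Both bounds also hold for the plants (10).*

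In (2), $v[t]$ is independent of $y[t]-v[t]$, and $w[t]$ is independent of $\bar u[t]$. Every policy therefore has $J^2\ge(m+p)N$, even if it knows the plant. It follows that
$$V_N(\epsilon)\asymp N\qquad\text{for every fixed }\epsilon>0,$$
where radii below one are covered by the policy for $\epsilon=1$. Furthermore, if $J^\star$ is the optimum for the true plant, our policy guarantees $J^2\le\exp(c\epsilon^r)J^{\star2}$ on the whole ball and at every horizon.

Linear policies cannot match this guarantee.

**Theorem 2 (Limit of linear policies).** *Let Assumption 1 hold and let $\epsilon>\epsilon_c$. Then*
$$\lim_{N\to\infty}\frac{V_N^{lin}(\epsilon)}{N}=\infty,\qquad\text{and hence}\qquad\lim_{N\to\infty}\frac{V_N^{lin}(\epsilon)}{V_N(\epsilon)}=\infty.$$

The usual converse to the small-gain theorem does not give Theorem 2, because the controller may vary in time while the error may not. A time-varying controller can move energy between frequencies. Our proof defeats this by placing successive perturbations on sparse random sets of frequencies.

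**Remark 2.** The policy uses large probes and is intended as a proof of possibility. We do not claim that the dependence on $\epsilon$ is optimal, or that the closed loop has finite $\ell_2$ gain. Theorem 2 gives no rate of divergence and does not cover $\epsilon=\epsilon_c$.

## VI. Conclusions

Under Assumption 1 and for time-invariant errors, the small-gain radius is the threshold for bounded LQG cost per step among linear policies. Nonlinear policies have no such threshold: any finite bound on the impulse-response error suffices for a constant-factor guarantee, whatever the order of the error.

Open questions include the optimal dependence on $\epsilon$, models with poles on the unit circle, and whether cost $\mathcal O(N)$ under persistent noise is attainable without knowing $N$.

## Appendix

### A. Proof of Lemma 1

Let $\xi=a-z^\ell d=z^LDa+f$, let $\tau=W(\psi)$, and let $b$ be the row vector with entries $b_i=(\kappa z^\ell)^{i-1}$. Since $d_i=\kappa a_{i+1}$ for $i<r$, the sum $b\xi$ telescopes to $\sigma$. Thus
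$$\sigma=z^LbDa+bf. \tag{14}$$
By (7), $Mz^T\psi=\sigma-\mathsf P_L\sigma$. Hence
$$a_1=\sigma+Mz^T(e^\tau-\psi)=Mz^Te^\tau+\mathsf P_L(bf).$$

For $i<r$ we have $\kappa z^\ell a_{i+1}=a_i-\xi_i$. Iterating gives
$$a_i=\kappa^{1-i}\mathsf B_{(i-1)\ell}\,a_1-\sum_{j<i}\kappa^{j-i}\mathsf B_{(i-j)\ell}\,\xi_j.$$
Substituting $a_1$ and $\xi$, we obtain $a=Me^\tau h-ZDa+\mathcal L_1f$, where $Z$ is strictly lower triangular and
$$h_i=\kappa^{1-i}z^{T-(i-1)\ell},\qquad Z_{ij}=\kappa^{j-i}z^{L-(i-j)\ell}\quad(j<i),$$
$$(\mathcal L_1f)_i=\kappa^{1-i}\mathsf B_{(i-1)\ell}\mathsf P_L(bf)-\sum_{j<i}\kappa^{j-i}\mathsf B_{(i-j)\ell}f_j.$$
Summing over the subdiagonals gives $\|Z\|_\infty\le1/(\kappa-1)$. Therefore $U=(I+ZD)^{-1}$ satisfies $\|U\|_\infty\le2$, and
$$a=Me^\tau Uh+U\mathcal L_1f. \tag{15}$$

Equations (7), (14) and (15) yield $M\psi=M\theta e^\tau+\mathcal L_2f$, where
$$\theta=z^{T+1}bDUh,\qquad\mathcal L_2f=z^{T+1}\big(bDU\mathcal L_1f+\mathsf B_L(bf)\big).$$
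Set $\mathcal L'=e^{-\theta}\mathcal L_2$. Because $\psi=\tau e^\tau$, we get $(\tau-\theta)e^{\tau-\theta}=\mathcal L'f/M$. The series $\tau-\theta$ has zero constant term, so
$$e^\tau=e^\theta e^{W(\mathcal L'f/M)}.$$
The stated formula now follows from (15), from $d_i=\kappa a_{i+1}$, and from
$$d_r=\kappa^{1-r}\big(M(1-\theta)e^\tau-\mathcal L_2f\big).$$

It remains to bound the terms. We have $\|h\|_\infty\le2$ and $\|b\|_\infty\le2\kappa^{r-1}$, so $\|\theta\|_\infty\le4\kappa^r$. For $j\le L$, Cauchy's coefficient formula shows that $\mathsf P_j$ is $L$-bounded, and hence $\mathsf B_j$ is $e(L+1)$-bounded. Each term of $\mathcal L$ and $\mathcal L'$ contains at most two such maps. All other factors are $H^\infty$ multipliers of norm at most $\exp(c\kappa^r)$, and the number of terms depends only on $r$. ∎

### B. Proof of Proposition 1

In this proof, $\lesssim$ hides factors $\exp(c'\epsilon^r)$ with $c'$ independent of $c_2$. Since $t_0=\mathcal O(\epsilon^r)$, we have $|\mathrm{Toep}_{t_0}(\widehat G+\Delta)|\lesssim1$.

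*Phase 1.* For $c_2$ large, the loop through $\Lambda$ in (10) has gain at most $1/2$ on the first $t_0$ steps. Therefore
$$\|(y,u,v',w')\|_{t_0}\lesssim\beta^r\sqrt N+\zeta,\qquad\|y-(\widehat G+\Delta)\bar u\|_{t_0}\lesssim\sqrt N+\zeta. \tag{16}$$
The second bound uses $\|\Lambda\|_\infty\le\beta^{-r}$.

Define
$$\Delta_1=\sum_{j<2L}\min\{1,2-j/L\}\,\Delta[j]Hz^j.$$
This is twice one Fejér mean of $\Delta H$ minus another, so $\|\Delta_1\|_\infty\le3\epsilon$. Consequently,
$$\Delta H-\Delta_1=z^LD',\qquad\|D'\|_\infty\le4\epsilon.$$

In the $i$-th estimation window, earlier probes change each estimated coefficient by at most $r\epsilon/\beta$. Together with (16), this shows that $\Delta_2=\Delta_1-\widehat\Delta$ satisfies
$$\Delta_2[0]=0,\qquad\|\Delta_2\|_\infty\lesssim\beta^{-1}\big(1+\zeta/\sqrt N\big). \tag{17}$$

*Phase 2.* After resetting the clock, the plant reads
$$y=(\widehat G+\Delta)Ha+n,\qquad n=\omega_v+(\widehat G+\Delta)\omega_w+C(I-zA)^{-1}\omega_x,$$
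$$(\omega_v,\omega_w)=(v+\delta_0,w)+\Lambda(y,Ha+w)+o.$$
Here $\omega_x$ is the state of the nominal model at the end of Phase 1. The signal $o$ collects the echoes of Phase 1 through $\Delta$ and $\Lambda$.

Each echo has the form $\mathsf B_{t_0}(\Delta g)$ or $\mathsf B_{t_0}(\Lambda g)$, where $g$ is a polynomial of degree less than $t_0$ bounded by (16). The map $\mathsf B_{t_0}$ has norm at most $t_0+1$ on $H^\infty$. Hence
$$|\omega_x|+\|o\|_\infty\lesssim\beta^r\sqrt N+\zeta. \tag{18}$$

Put $\tilde n=z^LD'a+\Delta_2a+n$, so that $y-\widehat\Delta a=\widehat GHa+\tilde n$. Closing the loop (9) gives
$$a=\widehat Q\tilde n+SRd,\qquad y=\Delta_1a-\Delta_2a+(I+\widehat GH\widehat Q)\tilde n+\widehat GHSRd.$$
By (8), the first equation is (6) with
$$D=\widehat QD',\qquad f=\widehat Q(\Delta_2a+n)+Ed.$$
Our choice of $\kappa$ ensures that $\|D\|_\infty\le(\kappa-1)/2$.

Set $\omega=(\omega_v,\omega_w,\omega_x,\Delta_2a,Ed)$. By internal stability, $\widehat Q$ and $I+\widehat GH\widehat Q$ are stable, and they remain stable after right multiplication by $C(I-zA)^{-1}$ or by $\widehat G$. The system $\widehat GHS$ is also stable. This gives $\Xi_1$ and $\Xi_2$ with the stated bounds.

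Finally, define
$$\Gamma s=\big(\Lambda(y,Ha),\,0,\,\Delta_2a,\,Ed\big),\qquad\nu=\big((v+\delta_0,w)+\Lambda(0,w)+o,\ \omega_x,\ 0,\ 0\big).$$
Then $\omega=\nu+\Gamma s$, and (12) follows from (8), (17) and (18). ∎

### C. Proof of Lemma 2

Since $\Gamma[0]=0$, the modified equations form a causal recursion. Every sample is thus a polynomial in $\lambda$. Identity (13) holds for every $\lambda$, so $s_0=MF$.

*Statement 1.* Define
$$n(t)=t+1\quad(t<L),\qquad n(t)=(L+1)(t-2T)\quad(t\ge L).$$
Then $n(t-1)+1\le n(t)\le(L+1)(t+1)$. We show by induction that all samples at time $t$ have degree at most $n(t)$.

The sample $\omega[t]$ has degree at most $n(t-1)+1$. The equations for $a$, $\sigma$, $y$ and $d_1,\dots,d_{r-1}$ are linear and causal, so only $d_r[t]$ remains.

Each nonconstant term of $d_r[t]$ is a product of $j\ge2$ samples $\sigma[t_i+T]$, with $t_i\ge T+1$ and $\sum_it_i=t$. These samples occur at times between $L$ and $t-1$. The degree of the product is therefore at most
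$$(L+1)\sum_i(t_i-T)=(L+1)(t-jT)\le n(t).$$

*Statement 2.* Write $\omega=\sum_{j\ge1}\lambda^j\omega_j$. Then $\omega_1=\nu+\Gamma s_0$ and $\omega_j=\Gamma s_{j-1}$ for $j\ge2$. By (13) and induction, all $\omega_j$ and $s_j$ are analytic in the disc.

Fix $k$ and $\rho$. For $0\le n\le k$, set
$$O_n=\frac1M\sum_{j=1}^n(2e)^j\|\omega_j\|_{2k/j,\rho},\qquad S_n=\frac1M\Big(\|s_0\|_\infty+\sum_{j=1}^n(2e)^j\|s_j\|_{2k/j,\rho}\Big).$$
The reciprocal exponents $j/(2k)$ add when degrees add. Hölder's inequality therefore gives
$$O_n\le2e\eta\,(1+S_{n-1}).$$
Applied to (13), with the coefficient bound for (1), it also gives
$$S_n\le\Theta\sum_{i\ge0}(e\Theta O_n)^i+\Theta O_n.$$

We have $S_0\le\Theta$. If $S_{n-1}\le3\Theta$, then $e\Theta O_n\le8e^2\eta\Theta^2<1/2$, and so $S_n\le2\Theta+1\le3\Theta$. Thus $S_k\le3\Theta$, and the last term of $S_k$ gives the claim. ∎

### D. Proof of Theorem 1

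Recall that $\eta^{-1}=120L^4\exp(2c\epsilon^r)$ and $L\le3r\ell$. We can therefore choose $c_1$ so that the term $ce^{-\ell/c}$ in (12) is at most $\eta/2$ for all $\epsilon\ge1$.

Let $N_1=(L+1)N$. For $1\le k\le N_1$, set
$$\rho_k=\exp\big(-k/(LN_1)\big).$$
Then $\rho_k\ge e^{-1/L}$, $\rho_k^{-N}\le e^k$ and $1-\rho_k^2\ge k/(LN_1)$.

The $L^{2k}$ norm of a centered Gaussian vector is at most $\sqrt{2k}$ times its $L^2$ norm. Hence
$$\|(v,w)\|_{2k,\rho_k}^2\le\frac{2k(m+p)}{1-\rho_k^2}\le2(m+p)LN_1,\qquad(\mathbb E\zeta^{2k})^{1/k}\le2(m+p)t_0N_1.$$
We may set $\delta_0$ to zero after the horizon, so that $\|\delta_0\|_\infty\le\epsilon\sqrt N$.

By (12), we can now choose $c_2$, independently of $\epsilon$ and $N$, so that
$$\|\nu\|_{2k,\rho_k}\le\eta M,\qquad\|\Gamma\|_{2k,\rho_k}\le\eta\qquad(1\le k\le N_1).$$
Lemma 2 at $\lambda=1$ and Parseval's identity give
$$\big(\mathbb E\|s\|_N^2\big)^{1/2}\le\|s_0\|_\infty+\sum_{k=1}^{N_1}\rho_k^{-N}\|s_k\|_{2,\rho_k}\le\Theta M+3\Theta M\sum_{k\ge1}2^{-k}=4\Theta M.$$
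This is at most $\exp(c\epsilon^r)\sqrt N$. Since $u=Ha+w$, it bounds the cost of Phase 2. The cost of Phase 1 is bounded by (16), which also covers the case $N\le t_0$.

For the deterministic statement, we have $\zeta\le1$, and $(v,w)$ and $\delta_0$ have $H^\infty$ norms at most one. With $N=1$, (12) gives $\|\nu\|_\infty\le\eta M$ and $\|\Gamma\|_\infty\le\eta$. Lemma 2 then applies for every $k$ and all $\rho$ close to one. Letting $\rho\to1$ and summing over $k$ gives $\|s\|_{H^2}\le4\Theta M$. Phase 1 is again bounded by (16). ∎

### E. Proof of Theorem 2

The notation in this proof is local. Suppose that, along a sequence $N\to\infty$, linear policies achieve $J^2\le\gamma^2N$ on $\mathcal U_N(\epsilon)$.

Let $Q_N$ be their nominal responses from $v$ to $u$. Under the error $\Delta$, this response becomes $Q_N(I-\Delta Q_N)^{-1}$. For every admissible error, each of the four closed-loop responses has squared Frobenius norm at most $\gamma^2N$.

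*Step 1: a stationary limit.* Choose $t$ uniformly in $\{0,\dots,N-1\}$, and consider the array $(Q_N(t+i,t+j))_{i,j\in\mathbb Z}$, padded with zeros. Its entries have bounded second moments. A subsequence therefore converges in distribution to a lower-triangular random array $Q$ whose law is invariant under diagonal shifts.

For such stationary arrays, set $\|X\|^2=\mathbb E\sum_i\|X(i,0)\|_F^2$. By stationarity, this norm can equally be computed along a row. Each entry of $Q(\Delta)=Q(I-\Delta Q)^{-1}$ is a polynomial in finitely many entries of $Q$. Fatou's lemma thus gives
$$\|Q(\Delta)\|\le\gamma\qquad\text{whenever }\Delta[0]=0,\ \|\Delta\|_\infty\le\epsilon.$$
The same bound holds for the three arrays (4).

It follows that $\bar Q=\sum_i\mathbb EQ(i,0)z^i$ and its three responses (4) lie in $H^2$. If $\bar Q$ is bounded, all four lie in $H^\infty$, because $\widehat G$ is bounded on the circle. By (5), in either case,
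$$\operatorname{ess\,sup}|\bar Q|\ge1/\epsilon_c>1/\epsilon.$$

*Step 2: reduction to a scalar array.* Choose a Lebesgue point $z_0\ne\pm1$ with $|\bar Q(z_0)|>1/\epsilon$. There are real polynomial vectors $b_1,b_2$ with $\|b_i\|_\infty\le1$ and $|b_2^\top\bar Qb_1|(z_0)>1/\epsilon$. To construct them, multiply maximizing unit vectors by $((1+\bar z_0z)/2)^n$, add the polynomials with conjugate coefficients, normalize, and take $n$ large.

For a real polynomial $\delta$ with $\delta[0]=0$ and $\|\delta\|_\infty\le\epsilon$, define
$$X(\delta)=b_2^\top Q(b_1\delta b_2^\top)b_1.$$
Then $\|X(\delta)\|\le\gamma$, and
$$X(\delta+\delta')=X(\delta)+X(\delta)\,\delta'\,X(\delta+\delta'). \tag{19}$$

Fejér means converge at Lebesgue points. Hence there are a translated Fejér kernel $\varphi$ of some degree $k_0$ and numbers $\epsilon'<\epsilon$ and $\theta>0$ such that
$$\Big|\int b_2^\top\bar Qb_1\,\varphi\Big|\ge\frac{1+2\theta}{\epsilon'}. \tag{20}$$
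Set $c_0=\theta/(\epsilon'\sup\varphi)$.

*Step 3: time averages.* Let $\Omega$ be the probability space of $Q$. The scalar stationary arrays of finite norm form the $L^2$ space of the tracial von Neumann algebra $L^\infty(\Omega)\rtimes\mathbb Z$. Bounded functions on the circle act on either side as Toeplitz arrays.

Let $\mathsf A$ be the entrywise conditional expectation given the shift-invariant events. It is the trace-preserving conditional expectation onto the arrays that commute with the delay. We identify $\mathsf AX$ with its random symbol on the circle. The module property, the $L^1$ contractivity of conditional expectations and the Cauchy–Schwarz inequality [21] give
$$\mathsf A\big((\mathsf AX)Y\big)=(\mathsf AX)(\mathsf AY),\qquad\mathbb E\int|\mathsf A(XY)|\le\|X\|\,\|Y\|. \tag{21}$$

Left and right multiplication by the delay are commuting unitaries. By the spectral theorem, each $X$ has a finite measure $\mu_X$ on the torus such that
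$$\|\chi_1X\chi_2\|^2=\iint|\chi_1(z_1)\chi_2(z_2)|^2\,d\mu_X.$$
We use three properties of these measures.

- Both marginals are absolutely continuous, by Parseval's identity for a column and for a row.
- The set $\{z_1=\bar z_2\}$ has no mass. For an array supported on one diagonal, $\mu_X$ is invariant under simultaneous rotations, and this set has infinitely many disjoint rotations. Such arrays span a dense subspace, so the spectral projection of the set vanishes.
- If $\mathsf AX=0$, the set $\{z_1=z_2\}$ has no mass, because its spectral projection is $\mathsf A$.

*Step 4: a sparse set of frequencies.* Call a pair $(\delta,h)$ *admissible* if $\delta$ is a real polynomial divisible by $z^{k_0+1}$, $h$ is continuous on the circle with $h(\bar z)=h(z)$, and
$$|\delta|\le h<\epsilon,\qquad\int h<(\epsilon-\epsilon')\frac{c_0^2}{4\gamma^2}.$$
The pair $(0,0)$ is admissible. We will show that any admissible pair can be replaced by another that increases $\|X(\delta)\|^2$ by a fixed positive amount. Repeating this contradicts $\|X(\delta)\|\le\gamma$.

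Fix an admissible pair. Write $X=X(\delta)$, $x=\mathsf AX$ and $X'=X-x$. Define
$$\mathcal E=\{|x|\ge(1+\theta)/\epsilon'\},\qquad U=\{h\ge\epsilon-\epsilon'\}.$$
The arrays $X$ and $X(0)$ agree up to lag $k_0$. Hence (20) gives $\mathbb E\int|x|\varphi\ge(1+2\theta)/\epsilon'$, and so $\mathbb E\int_{\mathcal E}|x|\ge c_0$. The set $U$ has measure at most $c_0^2/(4\gamma^2)$. By Cauchy–Schwarz,
$$\mathbb E\int_{\mathcal E\setminus U}|x|\ge c_0/2.$$

Fix a small $\alpha>0$. Divide the upper half circle into $n$ equal arcs. Keep each arc, together with its mirror image, independently with probability $\alpha$. Remove $U$ from their union and call the result $P$. We claim that, for large $n$, some outcome satisfies
$$\mathbb E\int_{\mathcal E\cap P}|x|\ge\frac{\alpha c_0}{4},\qquad\int1_P\le2\alpha,\qquad\|1_PX\|^2\le2\alpha\gamma^2,\qquad\|1_PX'1_P\|\le2\alpha\gamma. \tag{22}$$

The first three inequalities hold with probability tending to one. Indeed, each left side is the integral over $P$ of a fixed integrable function, so its variance tends to zero.

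For the fourth, the mean of $\mu_{X'}(P\times P)$ is at most $\alpha^2\gamma^2$ plus the mass of pairs lying in the same arc or in mirror arcs. That mass tends to zero by Step 3. By Markov's inequality, the fourth bound holds with probability at least $1/2$ for large $n$. This proves the claim, and we fix such a set $P$.

Since $\epsilon'1_P<\epsilon-h$, bounded approximation gives a trigonometric polynomial $\chi$ with real coefficients such that
$$|\chi|<\epsilon-h,\qquad\int|\chi|\le3\epsilon'\alpha,\qquad\gamma\|X(\chi-\epsilon'1_P)\|\le\alpha^2.$$
For small $\alpha$ and all large $k$, the pair $(\delta+z^k\chi,\ h+|\chi|)$ is admissible.

*Step 5: the increase.* Let $Y_k=X(\delta+z^k\chi)$ and $y_k=\mathsf AY_k$. Multiply (19) on the left by $1_P$ and apply $\mathsf A$. By (21), on $P$ we have
$$y_k=x+\epsilon'z^kxy_k+r_k,$$
where
$$r_k=\epsilon'\mathsf A\big(1_PX'1_P\,z^k1_PY_k\big)+\mathsf A\big(1_PX(\chi-\epsilon'1_P)z^kY_k\big).$$
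By (21) and (22),
$$\mathbb E\int|r_k|\le2\epsilon'\alpha\gamma\|1_PY_k\|+\alpha^2.$$

On $\mathcal E\cap P$ we have $|1-\epsilon'z^kx|\ge\theta$, and therefore
$$y_k=-x\sum_{j\ge1}(\epsilon'z^kx)^{-j}+\frac{r_k}{1-\epsilon'z^kx}.$$
Multiply by $\bar x/|x|$, integrate over $\mathcal E\cap P$, take expectations, and let $k\to\infty$.

The arrays $Y_k-X$ are bounded in norm and vanish at lags below $k-\deg\chi$, so they tend weakly to zero. The left side thus tends to $\mathbb E\int_{\mathcal E\cap P}|x|$. The series converges uniformly, and its contribution tends to zero by the Riemann–Lebesgue lemma. We obtain
$$\frac{\theta\alpha c_0}{4}\le2\epsilon'\alpha\gamma\liminf_k\|1_PY_k\|+\alpha^2.$$

By (22), $\|1_PY_k\|\le\gamma\sqrt{2\alpha}+\|Y_k-X\|$. For sufficiently small $\alpha$, it follows that
$$\liminf_k\|Y_k-X\|\ge c_*:=\frac{\theta c_0}{16\epsilon'\gamma}.$$
Weak convergence also gives $\langle Y_k-X,X\rangle\to0$. Hence $\|Y_k\|^2\ge\|X\|^2+c_*^2/2$ for large $k$.

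The constant $c_*$ does not depend on the admissible pair, which gives the contradiction. This proves the first limit, and the second follows from Theorem 1. ∎
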